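# Lower Bounds for Simple Policy Iteration with Lottery Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that adding lotteries over two actions can force simple policy iteration to take $\Omega(k\cdot 2.12^n)$ iterations on $n$-state, $k$-action MDPs for every $k\ge3$, and $\Omega(k\cdot5^{n/2})$ iterations for $k\ge 30n$. With such actions the linear dependence on $k$ is optimal, and the worst case on acyclic MDPs is exactly $(k+1)2^{n-1}-2$. Under arbitrary switching rules the worst case is $\Theta(k^{\lceil n/2\rceil})$ for fixed $n$ and bounded horizon.

## 1. Introduction

Simple Policy Iteration (SPI) solves a Markov Decision Problem (MDP) by improving one state at a time. Melekopoglou and Condon [1] showed that it can need $\Omega(2^n)$ iterations with $n$ decision states and two actions. Consul, Dedhia, Ashutosh and Khirwadkar [2] extended that construction to $k$ actions and obtained $(k+3)2^{n-2}-2$ iterations. They reported experiments on a variant taking about $(k+1)2^{n-1}$, and asked whether growth like $k^n$ is possible. The best published bounds we know for general $n$ and $k$ are those of Ashutosh et al. [3]: $\Omega(k2^n)$ for SPI, and $\Omega(k^{n/2})$ for a specially designed switching rule.

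Every action that [2] adds is a *lottery* over the two original actions of its state. A lottery is redundant, since it is never better than both of those actions. We study how much redundant actions of this kind can cost.

- On acyclic MDPs, the count suggested by the experiments in [2] is the maximum for SPI.
- With cycles, one lottery per state already raises the base of the exponential above 2. This improves $\Omega(k2^n)$ by an exponential factor.
- SPI always takes fewer than $k4^n$ iterations, so lotteries cannot produce growth like $k^n$.
- Another single-switch rule visits at least $(2k-1)^{\lfloor n/2\rfloor}$ policies. This improves $\Omega(k^{n/2})$ by an exponential factor, and we prove an upper bound of the same degree in $k$ as the construction.

Redundant constraints are known to slow down interior point methods [4], but we know of no such analysis for policy iteration. Sections 2 and 3 give background and notation. Section 4 builds the MDPs, and Section 5 states the bounds for SPI. Section 6 traces an example, Section 7 contains the proofs, and Section 8 concludes. Section 9 treats arbitrary switching rules.

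## 2. Background

An MDP has states $1,\dots,n$, each with $k$ actions, and some sinks with fixed values. An action specifies a reward and a distribution over states and sinks. The "average" vertices of [1, 2] involve no decision, so we absorb them into these distributions and do not count them.

We assume that every policy reaches a sink with probability 1, which covers discounting. The value $V^\pi(s)$ is the expected total reward from $s$ under policy $\pi$, including the value of the sink reached. The quantity $Q^\pi(s,a)$ is defined in the same way, with first action $a$.

The *horizon* $H$ is the largest expected number of steps, over all policies and starting states. An MDP is *acyclic* if its states can be ordered so that each leads only to earlier states and sinks. This order need not agree with the indices. Acyclic MDPs have $H\le n$, and a discount factor $\gamma$ gives $H\le1/(1-\gamma)$.

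### A. Policy Iteration

Action $a$ is *improving* at $s$ if $Q^\pi(s,a)>V^\pi(s)$, and $s$ is then *improvable*. An iteration of Policy Iteration (PI) switches one or more states to improving actions. No value decreases, and the values of the switched states strictly increase [5].

Let $T_\pi$ be the Bellman operator of $\pi$. We use the following standard fact.

**Comparison principle.** *Suppose that $U\le U'$ on a set $B$ of states, and that $U\le T_\pi U$ and $U'\ge T_\pi U'$ outside $B$. Then $U\le U'$ everywhere.*

Indeed, $U-U'$ is at most its expected value when the chain of $\pi$ first enters $B$ or a sink.

## 3. Notation

In a *lottery MDP*, each state has two *pure* actions, named $-1$ and $+1$. Each of its $k$ actions has a *bias* $x\in[-1,1]$: it acts as $+1$ with probability $(1+x)/2$ and as $-1$ otherwise. Both pure actions are among the $k$, and repetitions are allowed. The *list* of a state gives its biases in decreasing order of action index. We pad short lists with copies of pure actions.

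The family of [2] consists of acyclic lottery MDPs. There, actions 0 and 1 at state $s$ lead to $s-1$ and $s'$. The other actions lead to $s'$ or $(s+1)'$, and $(s+1)'$ is a fair coin toss between $s-1$ and $s'$.

We write a policy as its vector of biases $y\in[-1,1]^n$, and call it pure if all its actions are pure. Define the *gap* $D_s$ and the quantity $u_s$ by
$$D_s=\tfrac12\big(Q^y(s,+1)-Q^y(s,-1)\big),\qquad u_s=y_sD_s .$$
An action of bias $x$ is improving exactly when $(x-y_s)D_s>0$. Thus the signs of the gaps determine all improving actions.

## 4. MDP Construction

We specify MDPs through *gap equations*
$$D=q+Mu,\qquad u_s=y_sD_s. \tag{1}$$
This description is related to the linear complementarity formulation of two-action games [6]. Suppose there are weights $c_s>0$ with
$$c_s|q_s|+\sum_j |M_{sj}|\,c_s/c_j<\frac1{n+2}\quad\text{for all }s. \tag{2}$$
Then (1) has a unique solution for every $y$, and there is a lottery MDP whose gaps are $c_sD_s$. To see this, rescale so that all $c_s=1$. Now (1) is a contraction, and the MDP is as follows.

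- There are two sinks $\alpha$ and $\beta$, of values $-1$ and $0$, and no other rewards.
- Let $\mu_s$ be the uniform distribution on all states and sinks, and let $e_v$ be the point mass at $v$.
- Put $\Delta_s=q_s(e_\beta-e_\alpha)+\sum_jM_{sj}(e_j-\mu_j)$. The action of bias $x$ at $s$ has distribution $\mu_s+x\Delta_s$.

The entries of $\Delta_s$ sum to zero and are below $1/(n+2)$ in absolute value, so these are distributions. The gap at $s$ is $\Delta_s\cdot V$. Since $V(j)-\mu_j\cdot V=y_j\,\Delta_j\cdot V$, the gaps satisfy (1).

If $M$ is strictly lower triangular, then rapidly decreasing weights satisfy (2). In that case we can take $\mu_s$ uniform on the sinks and the states below $s$, which makes the MDP acyclic.

Our MDPs are chains of *modules*, placed in increasing order of state index. Each module takes the output of its predecessor as its input $w$, and has an output $w'$. Put $\delta=1/(4n+8)$ and $\varepsilon=\delta^2$.

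- The **source** is one state with $D=3$, output $u$ and list $(0,1,-1)$.
- A **relay** is one state with $D=w$, output $u$ and list $(0,1,-1)$. This is the doubling mechanism of [1].
- A **loop** has two states $a<b$, with lists $(-\frac12,1,-1)$ and $(0,1,-1)$ respectively. For a constant $K>0$, its equations are
$$D_a=u_b-1,\qquad D_b=w+\varepsilon u_a,\qquad w'=K(2u_a-1).$$
- The **counter** is one state with $D=w$ and the *standard list* $\big(0,\frac1{k-2},\frac2{k-2},\dots,1,-1\big)$.

Every such chain satisfies (2), with weights chosen module by module. A one-state module only needs a small enough weight. In a loop, take $c_b\le1$ so small that $w$ contributes less than $\delta$ to (2), and take $c_a=\delta c_b$. The left side of (2) is then at most $2\delta$ for both states.

The MDP $\mathcal G(n,k)$ consists of the source, then $\lfloor (n-2)/5\rfloor$ blocks, then the counter. Each block is a loop with $K=1$ followed by three relays. The input of each loop takes finitely many values, and we multiply it by a positive constant so that its nonzero values have absolute value at least 3. Unused states get gap 0. The initial policy is $(-1,\dots,-1)$.

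## 5. Simple Policy Iteration

We use the rule of [2]: take the improvable state of highest index, and give it its improving action of highest index. As in [2], SPI starts from a pure policy.

Let $\mathcal L(n,k)$ be the largest number of iterations of SPI over all lottery MDPs, indexings and pure initial policies. Let $\mathcal L_A(n,k)$ be the same maximum over acyclic lottery MDPs. For $n\ge2$ and $k\ge3$ we prove that
$$\mathcal L(n,k)\ge\tfrac{k+1}2\big(43^{\lfloor (n-2)/5\rfloor}-1\big), \tag{3}$$
$$\mathcal L(n,k)\ge(k+1)\big\lfloor 5^{\lfloor n/2\rfloor-1}/4\big\rfloor\quad\text{if }k\ge30n, \tag{4}$$
$$\mathcal L_A(n,k)=(k+1)2^{n-1}-2, \tag{5}$$
$$\mathcal L(n,k)<(k-1)4^n. \tag{6}$$
Here $43^{1/5}>2.12$ and $\sqrt5>2.23$.

## 6. An Example

Table I follows a loop while its input goes from negative to positive, pausing at zero. The output changes sign six times, whereas two relays would give four changes. State $b$ does two jobs. When $w$ is large, it reports approximately $|w|$ to $a$. When $w=0$, its gap is almost zero, and the weak feedback $\varepsilon u_a$ makes it react to $a$.

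**Table I.** Switching sequence of a loop.

| $w$ | $(y_a,y_b)$ | sign of $w'$ |
|---|---|---|
| $-3$ | $(1,-1)$ | $+$ |
| $0$ | $(1,-1)$ | $-$ |
| $0$ | $(-\frac12,-1)$ | $+$ |
| $0$ | $(-\frac12,0)$ | $0$ |
| $0$ | $(-\frac12,1)$ | $-$ |
| $0$ | $(-1,1)$ | $+$ |
| $3$ | $(-1,1)$ | $-$ |
| $3$ | $(-\frac12,1)$ | $-$ |
| $3$ | $(1,1)$ | $+$ |

## 7. Proof

### A. Passes

For $B=\emptyset$, the first lemma is a form of the line theorem of Dadashi et al. [7].

**Lemma 7.1.** *Fix a state $s$, a set $B$ of other states, and the biases outside $B\cup\{s\}$. If the actions in $B$ are chosen optimally for each value of $y_s$, then the sign of $D_s$ does not depend on $y_s$.*

*Proof.* The value vector is the unique solution of the Bellman equations with maximization on $B$, and it is continuous in $y_s$. If $D_s=0$ for one value of $y_s$, then the same vector solves the equations for all values of $y_s$. So $D_s$ vanishes always or never. ∎

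A *pass* of $s$ is a sequence of switches that moves $y_s$ monotonically from one pure action to the other.

**Lemma 7.2.** *Under SPI the following hold.*

1. *The switches of each state $s$ split into passes. No lower state switches during a pass of $s$, and some lower state switches between any two passes of $s$.*
2. *Just before a state switches, all higher states are pure and not improvable.*
3. *A pass has at most $k-1$ switches. Two consecutive passes of a state have at most $k+1$ together, with equality for the standard list.*

*Proof.* Consider a maximal period in which no state below $s$ switches. Just before each switch of $s$, and at the end of the period, no state above $s$ is improvable. By Lemma 7.1, $D_s$ has the same sign at all these times. At the end, $s$ is not improvable either. So either $s$ does not move, or it moves monotonically to a pure action. By induction, $s$ is pure at the start of each such period. This proves parts 1 and 2.

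An action chosen in an upward pass has larger bias than every action of higher index. An action chosen in a downward pass has smaller bias than every action of higher index. Only the first action of the list can have both properties, which gives the bound $k+1$. With the standard list, the two passes have $k-1$ and $2$ switches. ∎

### B. Lower bounds

Call a module *settled* if none of its states is improvable. A module settles before each change of its input and at termination. Later modules do not affect it.

Record the signs of an input or output during the run, deleting consecutive repetitions. An occurrence of $+-$ or $-+$ is a *hard crossing*. An occurrence of $+0-$ or $-0+$ is a *soft crossing*.

**Lemma 7.3.** *A relay turns each hard crossing into one hard and one soft crossing. It turns each soft crossing into two soft crossings.*

*Proof.* A settled relay with $w\ne0$ outputs $|w|>0$. When $w$ takes the opposite sign, the output becomes negative, and the relay then makes a pass through bias 0. So the output signs are $+,-,0,+$ in the hard case and $+,0,-,0,+$ in the soft case. ∎

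**Lemma 7.4.** *A loop of $\mathcal G(n,k)$ turns each soft crossing into one soft and five hard crossings.*

*Proof.* Solving the loop equations gives
$$D_b=\frac{w-\varepsilon y_a}{1-\varepsilon y_ay_b}.$$
Note that $\varepsilon\le1/4$. If $|w|\ge3$, then $D_b$ has the sign of $w$ and $|D_b|>2$. The settled loop therefore has $y_b=\operatorname{sign}w$, $D_a>1$, $y_a=1$ and positive output. If $w=0$, then $D_b$ has the sign of $-y_a$ and $|D_b|\le1/3$, so $D_a<0$.

A soft crossing now proceeds as follows.

1. The input becomes 0, and $b$ moves to $-1$ if it is not there already. Throughout, $u_a=D_a<0$, so the output is negative.
2. State $a$ switches to $-\frac12$. Now $D_b>0$ and $2u_a-1=-u_b$. As $y_b$ takes the values $-1,0,1$, the output has signs $+,0,-$.
3. State $a$ switches to $-1$, and $b$ stays. Then $u_a=1/(1+\varepsilon)$, so the output is positive.
4. The input becomes nonzero. Here $u_a=1-u_b$, so the output is positive until $y_b=\operatorname{sign}w$, and then negative.
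5. State $a$ makes an upward pass. The output is negative at $y_a=-\frac12$ and positive at $y_a=1$.

The output signs are $+,-,+,0,-,+,-,+$. ∎

**Theorem 7.5.** *Bound (3) holds.*

*Proof.* The source of $\mathcal G(n,k)$ outputs one soft crossing. A loop turns a soft crossing into six crossings, of which five are hard. Each relay doubles the number of crossings and preserves the number of hard ones. Hence a block turns each soft crossing into $48-5=43$ soft crossings.

After $m$ blocks there are at least $43^m$ crossings, and each forces a pass of the counter. Part 3 of Lemma 7.2 gives (3). ∎

With more actions, the relays can be dropped.

**Theorem 7.6.** *Bound (4) holds.*

*Proof.* Chain the source, $m=\lfloor n/2\rfloor-1$ loops and the counter. We keep their equations and enlarge the lists.

For $\eta=\pm1$, each row below describes a one-parameter family of configurations of a loop. In each family, $2u_a-1$ is continuous and strictly monotone, and vanishes at the stated point.

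| Window | Fixed | Formula | Zero at |
|---|---|---|---|
| 1 | $y_a=1,\ y_b=-\eta$ | $u_a=u_b-1$ | $w=-(3\eta+\varepsilon)/2$ |
| 2 | $w=0,\ y_a=-\frac12$ | $2u_a-1=-u_b$ | $y_b=0$ |
| 3 | $w=0,\ y_b=1$ | $u_a=-y_a/(1-\varepsilon y_a)$ | $y_a=-1/(2-\varepsilon)$ |
| 4 | $y_a=-1,\ y_b=\eta$ | $u_a=1-u_b$ | $w=(\eta-\varepsilon)/2$ |
| 5 | $w=3\eta,\ y_b=\eta$ | $u_a=2y_a/(1-\eta\varepsilon y_a)$ | $y_a=1/(4+\eta\varepsilon)$ |

A *window* is a small parameter interval around the zero. Choose the windows so small that:

- the loop is settled throughout windows 1 and 4, and these windows avoid $0$ and $\pm3$;
- window 2 lies in $(-1,1)$, and window 3 lies in $(-1,-\frac12)$;
- the two versions of window 5 are disjoint and lie in $(0,1)$.

Then choose $K$ so large that the output covers $[-3,3]$ on every window.

We define a strictly monotone sequence $\omega_j^\eta$ from $-3\eta$ to $3\eta$, called a *sweep of order $j$*. Let $\omega_0^\eta=(-3\eta,3\eta)$. For $j\ge1$, let
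$$\omega_j^\eta=(-3\eta,\ I_1,\ 0,\ I_4,\ 3\eta),$$
where $I_1$ and $I_4$ are the sequences of inputs in windows 1 and 4 whose outputs form $\omega_{j-1}^{-1}$. This sequence is monotone because, in both windows, the output decreases as $\eta w$ increases. Its length is $5\cdot2^j-3$.

Put $r=\lceil\log_2n\rceil$. We use the following lists, each followed by the pure actions.

- The source has the interior entries of $\omega_r^{+1}$, divided by 3, in increasing order.
- State $b$ has the biases in window 2 with outputs $\omega_r^{-1}$, in increasing order.
- State $a$ has $-\frac12$ first. Next come the biases in window 3 with outputs $\omega_r^{+1}$, in decreasing order. Last come the biases in both versions of window 5 with outputs $\omega_r^{+1}$, in increasing order.

No list needs more than $15\cdot2^r<30n$ actions. The source outputs $\omega_r^{+1}$.

Suppose the input of a loop runs through $\omega_j^\eta$ with $j\ge1$. The signs found in the proof of Lemma 7.4 give the following behaviour.

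1. At $-3\eta$ the loop settles at $(1,-\eta)$. On $I_1$ it then outputs a sweep of order $j-1$.
2. At input 0, state $b$ settles at $-1$ and $a$ switches to $-\frac12$. The upward pass of $b$ outputs a sweep of order $r$.
3. The rest of the downward pass of $a$ outputs a second sweep of order $r$.
4. At the first entry of $I_4$ the loop settles at $(-1,\eta)$. On $I_4$ it outputs a sweep of order $j-1$.
5. At $3\eta$, the upward pass of $a$ outputs a third sweep of order $r$.

These five sweeps are disjoint in time. Label the descendants of the source's sweep by words of length $m$ over $\{1,\dots,5\}$. Every word without $r$ consecutive letters from $\{1,4\}$ labels a sweep that reaches the counter. There are at least $5^m(1-m(2/5)^r)\ge5^m/2$ such words. Each of these sweeps forces a pass of the counter, which gives (4). ∎

### C. Acyclic MDPs

Let $s_1,\dots,s_n$ be an order in which each state leads only to earlier states and sinks. For a function $E$ of the policy, let $R(E)$ count the maximal periods of the run on which the truth value of "$E>0$" is constant.

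**Lemma 7.7.** *If $E$ is an affine function of $V(s_1),\dots,V(s_i)$, then $R(E)\le2^i$.*

*Proof.* The case $i=0$ is trivial. For $i\ge1$, we first show that none of $s_1,\dots,s_{i-1}$ switches during a pass of $s_i$. Those of lower index cannot, by Lemma 7.2. Those of higher index are not improvable when the pass begins, and their gaps cannot change until one of $s_1,\dots,s_{i-1}$ switches. Thus $s_i$ is pure whenever one of these states switches. It is also pure at the start and at the end.

Form $E_+$ and $E_-$ from $E$ by replacing $V(s_i)$ with $Q(s_i,+1)$ and $Q(s_i,-1)$. Both are affine in $V(s_1),\dots,V(s_{i-1})$.

Suppose that the coefficient of $V(s_i)$ in $E$ is nonnegative. Call a change from $E>0$ to $E\le0$ a *fall*. A fall can occur only when one of $s_1,\dots,s_{i-1}$ switches, so it is also a fall of $E_+$ or of $E_-$. Likewise, $E$ equals $E_+$ or $E_-$ at the start and at the end. Since
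$$R(E)=2\cdot\#\text{falls}+[E\le0\text{ at the start}]+[E>0\text{ at the end}],$$
we get $R(E)\le R(E_+)+R(E_-)\le2^i$ by induction. For a negative coefficient, count rises instead. ∎

**Theorem 7.8.** *Equation (5) holds.*

*Proof.* The gap of $s_i$ is affine in the earlier values, and it has opposite signs in consecutive passes. By Lemma 7.7, $s_i$ makes at most $2^{i-1}$ passes. By Lemma 7.2, the number of iterations is at most
$$(k-1)+\sum_{i=2}^n(k+1)2^{i-2}=(k+1)2^{n-1}-2.$$

For equality, take $D_1=1$ and $D_{s+1}=u_s$, with standard lists and initial policy $(-1,1,\dots,1)$. Just before a pass of $s$ we have $u_s<0$, so $y_{s+1}=-1$. After the pass $u_s>0$, so $y_{s+1}$ returns to 1. Thus $s+1$ makes two passes for each pass of $s$, and the bound is attained. ∎

### D. General MDPs

**Theorem 7.9.** *SPI makes fewer than $4^n$ passes in total. Hence (6) holds.*

*Proof.* We give each pass a code $(S,z)$, where $S$ is a nonempty set of states and $z$ is a pure policy. We then show that the codes are distinct.

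*The code.* The *parent* of a pass of $s$ is the pass containing the most recent switch of a state below $s$, if there is one. Given a pass $p$, follow parents to get a chain $p_1,\dots,p_r=p$ in which $p_1$ has no parent. Let $S=\{s_1<\dots<s_r\}$ be the states of these passes. Let $\rho_j$ be the policy just before $p_j$, and let $y$ be the policy just after the first switch of $p$.

By Lemma 7.2 and downward induction on $j$, no state below $s_j$ switches between $\rho_j$ and $y$. Moreover, $y$ is pure outside $S$:

- States above $s_r$ are pure by Lemma 7.2.
- States strictly between $s_{j-1}$ and $s_j$ were pure at the last switch of $s_{j-1}$, and have not moved since.
- States below $s_1$ have never moved.

For $j=r,r-1,\dots,1$ in turn, replace the action at $s_j$ by a pure action with the largest current $Q$-value. No value decreases. Call the successive policies $y^{(r)},\dots,y^{(1)}$, and set $z=y^{(1)}$. Then $y^{(j)}$ agrees with $\rho_j$ below $s_j$ and with $z$ from $s_j$ upward. The first switch of $p_j$ is strictly improving, so
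$$V^{y^{(j)}}(s_j)\ge V^y(s_j)>V^{\rho_j}(s_j). \tag{7}$$
No state above $s_j$ is improvable under $\rho_j$. By (7) and the comparison principle, $\rho_j$ and $y^{(j)}$ must differ at $s_j$. Hence $\rho_j(s_j)=-z(s_j)$.

*Distinctness.* Suppose that $p\ne p'$ have the same code, and use primes for the chain of $p'$. A state has at most one pass with no parent, so $p_1=p_1'$. Let $j\ge2$ be least with $p_j\ne p_j'$, and assume that $p_j$ comes first. Write $i=s_{j-1}$, $s=s_j$, $\rho=\rho_j$ and $\rho'=\rho_j'$.

The last switch below $s$ before $p_j'$ is a switch of $i$. By Lemma 7.2 it comes after $p_j$, and $s$ does not move between it and $p_j'$. Let $\pi$ be the policy just before this switch. No state above $i$ is improvable under $\pi$, and
$$V^\rho(i)\le V^\pi(i)\le V^{\rho'}(i). \tag{8}$$

The policies $\rho,\pi,\rho'$ agree on $\{1,\dots,s\}\setminus\{i\}$. Below $i$ they use the actions in force during the common pass $p_{j-1}$. Strictly between $i$ and $s$ they agree with $z$, and at $s$ they use $-z(s)$. Let $\zeta$ agree with them below $i$ and with $z$ above $i$. Away from $i$, both $y^{(j)}$ and $y'^{(j)}$ equal $\zeta$.

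Turn $i$ into a sink of value $t$, and let $U_t^\zeta$ and $U_t^\pi$ be the resulting value vectors of $\zeta$ and $\pi$. The function
$$\varphi(t)=U_t^\zeta(s)-U_t^\pi(s)$$
is affine in $t$.

At $t=V^\pi(i)$ we have $U_t^\pi=V^\pi$, and $V^\pi\ge T_\zeta V^\pi$ away from $i$. The comparison principle gives $\varphi(t)\le0$.

Now let $t=V^\rho(i)$. Away from $i$ we have $V^\rho\ge T_\pi V^\rho$, so $U_t^\pi\le V^\rho$. Suppose that $\varphi(t)\le0$. Then $U_t^\zeta\le V^\rho$ on $\{i,s\}$. Outside this set $V^\rho\ge T_\zeta V^\rho$, so $U_t^\zeta\le V^\rho$ everywhere. Since $y^{(j)}$ and $\rho$ agree at $i$,
$$(T_{y^{(j)}}U_t^\zeta)(i)\le(T_\rho V^\rho)(i)=t=U_t^\zeta(i).$$
Thus $U_t^\zeta\ge T_{y^{(j)}}U_t^\zeta$ at every state. This gives $V^{y^{(j)}}\le U_t^\zeta\le V^\rho$, contradicting (7).

So $\varphi$ is positive at $V^\rho(i)$, and by the same argument at $V^{\rho'}(i)$. By (8) it is nonpositive at a point between them, which is impossible for an affine function. ∎

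## 8. Conclusion

The bound of [2] is within a factor of about two of the best possible for acyclic lottery MDPs. Cycles improve it exponentially in $n$, while the dependence on $k$ stays linear. We have not determined the base of the exponential. It lies between $43^{1/5}$ and 4 for every $k\ge3$, and between $\sqrt5$ and 4 for $k\ge30n$.

## 9. Additional Result

The linear dependence on $k$ is specific to the switching rule. We now allow any PI rule and any initial policy. The next construction uses pairs of states with equal gaps, an idea close to the partner states of [3].

**Theorem 9.1.** *For $k\ge2$ there is an acyclic lottery MDP on which a single-switch rule visits $(2k-1)^m$ policies if $n=2m$, and $k(2k-1)^m$ policies if $n=2m+1$.*

*Proof.* Give every state $k$ equally spaced biases. Put $w_1=1$ and
$$D_{2i-1}=D_{2i}=w_i,\qquad w_{i+1}=u_{2i-1}-u_{2i}+\frac{w_i}{k-1}=w_i\Big(y_{2i-1}-y_{2i}+\frac1{k-1}\Big).$$
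These gap equations are strictly lower triangular.

Consider the staircase of $2k-1$ points from $(-1,-1)$ to $(1,1)$ that raises $y_{2i}$ and $y_{2i-1}$ alternately by one step, starting with $y_{2i}$. Forward steps are improving if $w_i>0$, and backward steps are improving if $w_i<0$. Along the staircase, the factor in parentheses alternates between $\pm1/(k-1)$. So each step of pair $i$ reverses the sign of every $w_j$ with $j>i$.

Start at $(-1,\dots,-1)$, where every $w_i$ is positive. Always move the highest pair that has an improving step on its staircase. After each step of pair $i$, every higher pair has its whole staircase to traverse. Hence all $(2k-1)^m$ combinations are visited. If $n$ is odd, give state $n$ the gap $w_{m+1}$ and the highest priority, and move it one step at a time. This contributes the factor $k$. ∎

**Theorem 9.2.** *On an acyclic lottery MDP, any PI rule visits at most $L_n$ policies, where $L_0=1$, $L_1=k$ and $L_i=L_{i-1}+2(k-1)L_{i-2}$.*

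*Proof.* Order the states as in Section 7C. We show by induction that the run splits into at most $L_i$ periods in which $s_1,\dots,s_i$ keep their actions. The gap of $s_1$ is constant, which gives the case $i=1$.

While $s_1,\dots,s_{i-2}$ keep their actions, the gap of $s_i$ is an affine function of $V(s_{i-1})$ alone, and so is monotone in time. From the policies of such a period, $s_i$ therefore switches at most $2(k-1)$ times. This gives the recurrence. ∎

For fixed odd $n$, the ratio of the last two bounds tends to 1 as $k\to\infty$. For fixed $k$, their growth rates are $\sqrt{2k-1}$ and $(1+\sqrt{8k-7})/2$, which differ by less than $1/2$.

We finally show that cycles do not raise the degree in $k$ when the horizon is bounded. An *ascent* is a continuous, piecewise linear path $y(\tau)$ in $[-1,1]^n$ with $\dot y_sD_s\ge0$ for all $s$. Values do not decrease along an ascent. The next proof follows a state of largest gap, in the spirit of Ye's analysis of discounted MDPs [8].

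**Lemma 9.3.** *For $n\ge2$, an ascent splits into at most $50n^4H^2$ intervals, on each of which two states have gaps of constant sign (possibly zero).*

*Proof.* Fix a state $j$ and regard it as a sink of value $t=V(j)$, which is nondecreasing. Restrict all vectors and matrices to the other states. We use the maximum norm and write $\circ$ for the entrywise product. The transition matrix is $P_y=P_0+\operatorname{diag}(y)\Delta$ with $\|\Delta\|\le1$. The matrix $G_y=(I-P_y)^{-1}$ is nonnegative and has norm at most $H$.

Let $V_0(t)$ and $q(t)$ be the values and gaps when all biases are 0. Both are affine in $t$. The Bellman equations give
$$V-V_0=G_y(y\circ q)=G_0(y\circ D),\qquad D=q+\Delta(V-V_0).$$
In particular, $\|q\|\le2H\|D\|$.

Split the ascent into at most $2n$ intervals, on each of which either $q=0$ or $\|q\|$ is a positive affine function of $t$. In the first case $D=0$. In the second case, put $\hat q=q/\|q\|$, $\hat D=D/\|q\|$ and $X=G_y(y\circ\hat q)$, so that $\hat D=\hat q+\Delta X$.

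Each coordinate of $\hat q$ is a ratio of affine functions of $t$, and hence is monotone. So $\hat q$ has total variation at most $2n$. Differentiating $X=P_yX+y\circ\hat q$ gives
$$\dot X=G_y(\dot y\circ\hat D)+G_y(y\circ\dot{\hat q}).$$
The first term is nonnegative, so each coordinate of $X$ decreases by at most $2nH$ in total. It stays in $[-H,H]$, so its variation is at most $2H+4nH\le5nH$. Therefore $\hat D$ has variation at most $2n+5n^2H\le6n^2H$.

Cut the interval into at most $25n^2H^2$ pieces on which $\hat D$ varies by at most $1/(4H)$. Since $\|\hat D\|\ge1/(2H)$, some state other than $j$ keeps the sign of its gap on each piece.

This gives at most $50n^3H^2$ pieces for each $j$. Overlay the $n$ partitions. On each resulting interval, for every $j$, some state other than $j$ has a gap of constant sign. So at least two states do. ∎

**Theorem 9.4.** *On a lottery MDP of horizon $H$, any PI rule visits at most $(10n^2H)^n\,k^{\lceil n/2\rceil}$ policies.*

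*Proof.* We first extend the run to an ascent, using an argument of Mansour and Singh [9]. Suppose an iteration takes $y$ to $y'$. Since $V^{y'}\ge V^y$, the reversals of its switches cannot all be improving at $y'$. So some switched state $s$ has $(y'_s-y_s)D_s\ge0$ at $y'$. Undo that switch to get $y''$. By Lemma 7.1, the segment from $y''$ to $y'$ is an ascent. Now repeat the argument for $y$ and $y''$.

On each interval of Lemma 9.3, two states move monotonically, so together they switch at most $2k-2$ times. Between their switches, freeze these two states and absorb them into the transitions. What remains is a PI run on a lottery MDP with $n-2$ states and horizon at most $H$.

The largest number $F(n)$ of visited policies therefore satisfies
$$F(n)\le100n^4H^2k\,F(n-2),\qquad F(0)=1,\quad F(1)\le k.$$
The bound follows. ∎

So for fixed $n$ and any fixed bound $H\ge n$ on the horizon, the worst case over all PI rules is $\Theta(k^{\lceil n/2\rceil})$. The restriction to lotteries is essential, since a two-state MDP with general actions can make PI visit all $k^2$ policies [10]. We do not know whether the dependence on $H$ can be removed.
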